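# Variable Selection for Varying-Coefficient Models with Gaussian Covariates: When Repeated Measurements Replace Subjects

Claude

*Autonomous unpublished manuscript*

**SUMMARY:**

Sparse eigenvalue conditions for selecting $s$ of $p$ baseline covariates need about $s\log(p/s)$ subjects, however often each subject is measured. We show that far fewer subjects can suffice when the coefficient functions differ in shape. We assume Gaussian covariates whose unknown covariance has eigenvalues within known bounds, and we impose no incoherence condition. The procedure is a polynomial-time stepwise search that deletes variables in blocks. For baseline covariates and $J$ common time points, it selects the true model from $O\{(J+\log p)/\delta\}$ subjects, where $\delta$ is the smallest effective dimension per function among subfamilies of the coefficient functions. With Gaussian errors, $J\le\log p$ and $s\le\sqrt p$, this is optimal for every family of coefficient functions, up to a logarithm of the signal-to-noise ratio. We also treat uniformly random visit times and errors with only bounded variance. For almost all members of a hypercube of functions of smoothness $\alpha>1/2$, and $J\ge s^{1/(2\alpha)}$ visits, $O(s+s^{1-1/(2\alpha)}\log p)$ subjects suffice. When $s\le\sqrt p$, no method can both select the variables and identify their coefficients from a smaller order of subjects under all such error laws.

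*Key words and phrases:* Functional response, Longitudinal data, Oracle property, Sample complexity, Submodular minimization.

## 1. Introduction

Time-dependent effects of covariates on a repeatedly measured response are described by the model

$$y_i(t_{ij})=\sum_{k=1}^p x_{ik}(t_{ij})\beta_k(t_{ij})+\varepsilon_i(t_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1.1}$$

Let $S=\{k:\beta_k\ne0\}$ and $s=|S|\ge1$. For fixed $p$, Wang and Li (2007) established the oracle property of a group SCAD estimator; see also Wang, Li and Huang (2008). Their application, however, selected 71 transcription factors from only 297 genes, each measured 18 times. The estimated effects peaked at different phases of the cell cycle. This suggests a question that fixed-$p$ theory cannot answer. How many subjects are needed to find $S$, and how much do differences in timing reduce that number?

High-dimensional guarantees for (1.1) commonly assume sparse eigenvalue or compatibility conditions (Wei, Huang and Li, 2011; Klopp and Pensky, 2015; Law and Ritov, 2021). If the covariates are constant in time, a packing argument shows that well-conditioned Gram matrices for all sets of $2s$ variables require $n\gtrsim s\log(p/s)$, whatever $J$ is.

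Work on joint sparse recovery indicates that this number can be too large. Jin and Rao (2013) found the exact information-theoretic threshold for fixed $s$ and $J$, independent covariates and white noise, using exhaustive search. Blanchard and Davies (2012) showed that the rank-aware pursuits of Davies and Eldar (2012) reduce the factor $\log p$ for noiseless data and independent Gaussian covariates. Related methods appear in Lee, Bresler and Junge (2012) and Petrosyan, Pieper and Tran (2023). Obozinski, Wainwright and Jordan (2011) obtained the threshold of the group lasso under an irrepresentable condition. That threshold remains of order $s\log p$ when a fixed share of each $\beta_k$ lies in one common direction, as is typical of smooth functions.

We give an efficient procedure with a guarantee for arbitrary, possibly linearly dependent, coefficient functions. It allows noise, growing $s$, and unknown correlation among both the Gaussian covariates and the errors. To our knowledge, no earlier method is known to work below $s\log p$ subjects in this generality.

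The proof has two main ingredients. First, although some sparse Gram matrices are badly conditioned at these sample sizes, the sum of the logarithms of their outlying eigenvalues is uniformly small. Second, this weaker property is enough for stepwise selection if variables are deleted in blocks, and a suitable block can be found by submodular minimization.

Section 2 describes the procedure. Section 3 gives upper and lower bounds on the number of subjects, and Section 4 evaluates them for smooth coefficient functions. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Selection Using Log-Determinants and Block Deletion

We write $x_{ik}(t)=\xi_{ik}^\top\psi(t)$, where $\psi$ is a fixed vector of $d$ functions and the scores $\xi_{ik}\in\mathbb R^d$ are observed. Baseline covariates have $d=1$ and $\psi=1$. Covariates with a random level and slope have $d=2$. Let $X_k$ be the $n\times d$ matrix of scores of variable $k$. For $A\subset\{1,\dots,p\}$, let $X_A=(X_k)_{k\in A}$, and let $P_A$ be the projection onto its columns.

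The responses of each subject are summarized by $L$ numbers, such as estimated basis coefficients. These form an $n\times L$ matrix $Z$. Define

$$\Omega_A=n^{-1}Z^\top(I-P_A)Z,\qquad f(A)=\log\det\Omega_A .$$

Let $\Gamma_k^A$ be the $d\times L$ coefficient of $X_k$ in the least squares regression of $Z$ on $X_A$. A set as subscript denotes stacked blocks. For $D\subset A$, put

$$g_A(D)=\log\det\Big(\Omega_A+\sum_{k\in D}\Gamma_k^{A\top}\Gamma_k^A\Big)-\log\det\Omega_A .$$

This is a surrogate for the loss of fit from deleting $D$.

**Remark 1.** Differences of $f$, and the function $g_A$, are unchanged when $Z$ is multiplied on the right by an invertible matrix. The procedure below therefore needs neither a norm on the coefficient functions nor a working correlation.

### 2.1. Algorithm

Let $\lambda=(dL+\log p)/n$, and let $a,b$ be positive constants.

*Step 1:* Set $A=\emptyset$.

*Step 2:* If some $D\subset A$ has $g_A(D)<a\lambda|D|$, replace $A$ by $A\setminus D$ and repeat this step.

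*Step 3:* If some $k\notin A$ has $f(A)-f(A\cup\{k\})>b\lambda$, add $k$ to $A$ and return to Step 2. Otherwise output $\hat S=A$.

The function $g_A(D)-a\lambda|D|$ is submodular in $D$, because $\log\det(B+Q)-\log\det B$ decreases in $B$ for $Q\succeq0$. Step 2 therefore takes polynomially many evaluations and arithmetic operations (Schrijver, 2000).

Step 3 is classical forward selection by Wilks' statistic. Related searches appear in Zhang (2011), Cheng, Honda and Zhang (2016) and Luo and Chen (2020). We delete in blocks because, with few subjects, a set of irrelevant variables can nearly interpolate one direction of the response. Each member may then look indispensable on its own.

The coefficient functions are finally refitted on $\hat S$, for example as in Huang, Wu and Zhou (2002). When $\hat S=S$, the refit equals the oracle estimator.

### 2.2. Choice of tuning parameters

The constants $a$ and $b$ depend only on the bound $M$ in Assumption 1 below, and are given in Appendix B.

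The summary, and in particular $L$, can be chosen from the data. Run the algorithm on each of several summaries. Keep the outputs at which Step 3 makes no addition for any of the summaries, and return the smallest one.

## 3. Sample Size Requirements

Throughout, $p\ge2$. We use two assumptions.

*Assumption 1:* The rows of $X=(X_1,\dots,X_p)$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$ for some $M\ge2$.

*Assumption 2:* Given $X_S$, the matrix $Z$ is independent of $X_{S^c}$. The matrix $\Omega_S$ is almost surely nonsingular.

For $d\times L$ blocks $\Gamma=(\Gamma_k)_{k\in S}$ and a positive definite matrix $V$, define

$$\delta(\Gamma,V)=\min_{\emptyset\ne T\subset S}\frac{\operatorname{tr}\{Q_T(Q_T+V)^{-1}\}}{|T|},\qquad Q_T=\Gamma_T^\top\Gamma_T. \tag{3.1}$$

The numerator is the effective number of directions in which the variables in $T$ exceed the noise. Suppose $d=1$. If all coefficient functions are proportional, then $\delta\le1/s$. If the $\Gamma_k$ are in general position, then $\delta\to\min(1,L/s)$ as $V\to0$.

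The first theorem assumes no model for $Z$ beyond Assumption 2. Put $\hat\delta=\delta(\Gamma^S,\Omega_S)$, and let $\hat\rho$ be the largest eigenvalue of $\Omega_S^{-1}\Omega_\emptyset$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $ds+L\le n/16$. There are a constant $C_0=C_0(M)$ and an event of probability at least $1-7p^{-2}-2e^{-n/32}$ on which:*

*(a) the algorithm stops after at most $n\log\hat\rho$ additions and block deletions;*

*(b) if $\hat\delta>C_0\lambda$, then $\hat S=S$.*

*Suppose several summaries satisfy these assumptions. On the intersection of their events, the rule of Section 2.2 returns $S$ whenever $\hat\delta>C_0\lambda$ for at least one of them.*

We first apply this to functional responses on a common grid $t_1,\dots,t_J$. Let $Y$ be the $n\times J$ response matrix and $Z=Y\Phi$, for any fixed $J\times L$ matrix $\Phi$. Then (1.1) gives exactly

$$Z=X_S\Gamma+E,\qquad \Gamma_k=\big(\psi(t_1)\beta_k(t_1),\dots,\psi(t_J)\beta_k(t_J)\big)\Phi. \tag{3.2}$$

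**Theorem 2.** *Suppose Assumption 1 and (3.2) hold, $E$ is independent of $X$, and $V_n=E^\top E/n$ is almost surely nonsingular. There is $C=C(M)$ such that, for any fixed positive definite $V$, the condition*

$$n\ge C\,\frac{dL+\log p}{\delta(\Gamma,V)} \tag{3.3}$$

*implies $P(\hat S\ne S)\le P(V_n\not\preceq4V)+8p^{-2}+2e^{-n/32}$.*

The errors may be dependent both within and between subjects. If the rows of $E$ are independent $N(0,V)$, the first term is at most $e^{-n/4}$.

We next consider longitudinal data with subject-specific times. Let $\phi_1,\phi_2,\dots$ be the cosine basis of $L_2[0,1]$, and let $\Pi_L$ be the projection onto its first $L$ elements.

*Assumption 3:* The covariates are baseline covariates, and the $t_{ij}$ are uniform on $[0,1]$. The errors are $u_i(t_{ij})+e_{ij}$, where the measurable processes $u_i$ and the variables $e_{ij}$ have mean zero and $Eu_i(t)^2+Ee_{ij}^2\le1$. The times, the $u_i$, the $e_{ij}$ and $X$ are mutually independent.

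*Assumption 4:* For some $\alpha>1/2$, all $k$ and all $l\ge1$, we have $\|\beta_k\|^2\le M$ and $\|\beta_k-\Pi_l\beta_k\|^2\le Ml^{-2\alpha}$.

Let $\kappa=\lceil2^{2\alpha+1}\rceil$ and $L=2^m\le J/(4\kappa)$. We summarize each subject by the multilevel method of Krieg (2019). Start from $\hat w_{-1}=0$. For $l=0,\dots,m$, take $J_l=\kappa2^{l+1}$ unused visits of the subject at random and set

$$\hat w_l=\hat w_{l-1}+\sum_{v\le2^l}\phi_v\,\frac1{J_l}\sum_j\{y(t_j)-\hat w_{l-1}(t_j)\}\phi_v(t_j). \tag{3.4}$$

The subject's row of $Z$ is the coefficient vector of $\hat w_m$ plus independent $N(0,I/L)$ noise, which ensures nonsingularity.

Let $r_\eta(T)$ be the least dimension of a subspace $\mathcal H\subset L_2$ with $\sum_{k\in T}\operatorname{dist}(\beta_k,\mathcal H)^2\le\eta$.

**Theorem 3.** *Suppose Assumptions 1, 3 and 4 hold, $Z$ is the summary just defined, and $\|\Pi_L\beta_k\|\ge1$ for $k\in S$. Put $\eta=1+sL^{-2\alpha}$. For each $\epsilon\in(0,1)$ there are $C_2,C_3$, depending only on $(M,\alpha,\epsilon)$, such that $P(\hat S\ne S)\le\epsilon+7p^{-2}$ whenever $n\ge C_3\eta\log^2n$ and*

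$$n\ge C_3(L+\log p)\Big\{\eta+\max_{T\subset S}\frac{|T|}{r_{C_2\eta}(T)\vee1}\Big\}. \tag{3.5}$$

For the lower bounds, fix $s$ coefficient functions and assign them to $s$ of the $p$ covariates uniformly at random. We use $T$ also for the corresponding subfamily of functions. A selection rule may know the functions, $\Sigma$ and the error law, but not the assignment. Let $Q_{T,i}$ be $Q_T$ computed from (3.2) with $\Phi=I$ at the times of subject $i$.

**Theorem 4.** *Suppose Assumption 1 holds and $p\ge16s$. Let the times and errors be independent of $X$ and of the assignment. Given the times, let the error vectors be independent $N(0,V_i)$ with $V_i$ nonsingular.*

*(a) If some rule finds $S$ with probability at least $1/2$, then for every $T$,*

$$\sum_{i=1}^nE\log\det(I+MV_i^{-1}Q_{T,i})\ge\tfrac12|T|\log(p/s).$$

*(b) Suppose also that the grid is common, $\Phi=I$, $V_i=V$ and $\Sigma=I$. Fix $T\neq\emptyset$ and put $\ell_T=\max_{k\in T}\operatorname{tr}\{\Gamma_k(Q_T+V)^{-1}\Gamma_k^\top\}$. Reveal the relevant covariates outside $T$, subtract their effects and discard them. Let $P_1$ be the law of the remaining data, and let $P_0$ be the product of its covariate and response marginals. If $4n\ell_T\le\log(p/s^2)$, then every polynomial $q$ of degree at most $2n$ satisfies*

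$$(E_1q-E_0q)^2\le(e^{s/\sqrt p}-1)\operatorname{Var}_0q .$$

Part (a) adapts the converse of Jin and Rao (2013). Combined with Theorem 2, it shows that the algorithm is nearly optimal for each individual family of functions.

**Corollary 1.** *In the setting of Theorem 4, let the grid be common, $V_i=V$, $dJ\le\log p$ and $s\le\sqrt p$. Take $\Phi=I$, write $\delta=\delta(\Gamma,V)$, and let $\rho$ be the largest eigenvalue of $V^{-1}Q_S$. Every rule with success probability at least $1/2$ needs*

$$n\ge\frac{\log p}{4M\delta\{1+\log(1+\rho)\}} .$$

*The algorithm succeeds with probability at least $1-8p^{-2}-3e^{-n/32}$ once $n\ge C(M)\,\delta^{-1}\log p$.*

Part (b) of Theorem 4 concerns the remaining logarithm. The average of the traces defining $\ell_T$ is the ratio in (3.1). Suppose their maximum is comparable to their average on a minimizing $T$, and $s\le p^{1/3}$. Then polynomials of degree $2n$ cannot even detect $T$ from $c\,\delta^{-1}\log p$ subjects. Such bounds are standard evidence of computational hardness (Kunisky, Wein and Bandeira, 2019; Bandeira *et al.*, 2022), although they do not exclude all efficient algorithms.

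## 4. Application to Smooth Coefficient Functions

Consider the hypercube of coefficient functions

$$\beta_k=\sum_{l\ge1}\zeta_{kl}\,l^{-\alpha-1/2}\phi_l,\qquad \zeta_{kl}=\pm1,\quad k\in S,\quad\alpha>1/2. \tag{4.1}$$

**Corollary 2.** *Suppose Assumptions 1 and 3 and (4.1) hold. Fix $\epsilon\in(0,1)$, and let $s\ge s_0(M,\alpha,\epsilon)$ and $J\ge\log^2s$.*

*(a) Let $L$ be the largest power of two not exceeding $\min\{J/(4\kappa),s^{1/(2\alpha)}\}$. For all sign arrays outside a set of uniform probability at most $1/s$, and all error laws allowed by Assumption 3, we have $P(\hat S=S)\ge1-\epsilon$ provided*

$$n\ge C\Big\{s+\frac{s\log p}{\min(J,\ s^{1/(2\alpha)})}\Big\},\qquad C=C(M,\alpha,\epsilon).$$

*(b) Let $p\ge16s$. There is a Gaussian error law satisfying Assumption 3 such that, for every sign array, finding a randomly assigned $S$ with probability at least $1/2$ requires*

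$$n\ge c\,\frac{s\log(p/s)}{\min(J\log s,\ s^{1/(2\alpha)})},\qquad c=c(M,\alpha)>0.$$

If $n<s$, then $X_S$ has a null vector, so the regression does not identify the coefficient functions even when $S$ is known. Hence, for $J\ge s^{1/(2\alpha)}$ and $s\le\sqrt p$, the number of subjects needed for selection and identification under all these error laws has the exact order

$$s+s^{1-1/(2\alpha)}\log p .$$

For $\alpha=2$ this is $s+s^{3/4}\log p$. For $\log^2s\le J\le s^{1/(2\alpha)}$, the term involving $\log p$ is inversely proportional to $J$, up to a factor $\log s$. In this range visits replace subjects. Beyond it, further visits do not improve the worst-case order.

## 5. Discussion

The number of subjects needed for selection depends on how many distinct shapes the coefficient functions have, and (3.1) measures this. Variables not yet selected act as strongly correlated noise. The log-determinant re-estimates that correlation at every step, which lets the search use the directions in which their effects differ.

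Our results have several limits. The covariates are Gaussian, and Theorem 3 covers only baseline covariates. The constants are large and have not been optimized, and we report no numerical study. When $dJ>\log p$, the gap in Corollary 1 grows by a factor of order $dJ/\log p$. Finally, we do not remove the factor $\log(1+\rho)$. For a single time point it corresponds to the conjectured computational gap of sparse regression (Gamarnik and Zadik, 2022).

## Appendix

### Appendix A. Lemmas and proofs

For $Q\succeq0$ with eigenvalues $\mu_j$, define

$$h(Q)=\sum_j\log(1+\mu_j),\qquad \operatorname{df}(Q)=\sum_j\frac{\mu_j}{1+\mu_j},\qquad\nu(Q)=\sum_j\log(\mu_j\vee1).$$

We use the following facts.

- All three functions increase with $Q$, and $\nu$ does not increase on passing to a principal submatrix.
- For $c\ge1$, $h(cQ)\le c\,h(Q)$ and $\operatorname{df}(cQ)\le c\operatorname{df}(Q)$.
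- The function $\operatorname{df}$ is subadditive, and is bounded by both the trace and the rank.
- For square $B$, Horn's product inequality gives $\nu(BQB^\top)\le\nu(Q)+\nu(B^\top B)$.
- For $q\le n'$, the singular values of an $n'\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt{n'}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

Write $G_A=X_A^\top X_A/n$ and $G_{D|A}=X_D^\top(I-P_A)X_D/n$. Lemmas 2-4 establish a uniform property of these matrices. Lemma 5 uses it, with Lemma 1, to control the two kinds of move.

**Lemma 1.** *For $H\succ0$, $K>0$ and any conformable $\Theta$,*

$$h(\Theta^\top H\Theta)\le h(K\Theta^\top\Theta)+\nu(H/K),\qquad h(\Theta^\top\Theta)\le h(K\Theta^\top H\Theta)+\nu(H^{-1}/K).$$

*Proof.* By scaling, take $K=1$. Obtain $\bar H$ from $H$ by raising all eigenvalues below 1 to 1. Then

$$\det(I+\Theta^\top H\Theta)\le\det(I+\bar H^{1/2}\Theta\Theta^\top\bar H^{1/2})\le\det\bar H\,\det(I+\Theta\Theta^\top).$$

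This is the first inequality. Apply it to $H^{1/2}\Theta$ and $H^{-1}$ for the second. □

In Lemmas 2 and 3, $n\ge32$ and $q\le n/8$.

**Lemma 2.** *Let $\Xi$ be an $n'\times q$ standard Gaussian matrix, with $15n/16\le n'\le n$, and let $W=\Xi^\top\Xi/n$. Then*

$$P\{\nu(W/256)+\nu(W^{-1}/256)>4x/n\}\le2e^{-x}.$$

*Proof.* We use the method of Maurey (1991). On the convex set $\sigma_1>\dots>\sigma_q>0$, the singular values of $\Xi$ have density

$$\pi(\sigma)\propto\prod_j\sigma_j^{n'-q}\cdot e^{-\|\sigma\|^2/2}\prod_{i<j}(\sigma_i-\sigma_j)(\sigma_i+\sigma_j).$$

All factors after the first product are log-concave. Hence

$$\pi\Big(\frac{\sigma+y}2\Big)^2\ge\pi(\sigma)\pi(y)\prod_j\Big\{\frac{(\sigma_j+y_j)^2}{4\sigma_jy_j}\Big\}^{n'-q}.$$

The set $\mathcal K=[\sqrt n/4,2\sqrt n]^q$ has probability at least $1-2e^{-n/18}\ge1/2$. For $y\in\mathcal K$, the ratio in braces is at least $\max\{1,\sigma_j/(16\sqrt n),\sqrt n/(16\sigma_j)\}$. Since $n'-q\ge n/2$, the last product is at least $e^{\varphi(\sigma)}$, where $\varphi=(n/4)\{\nu(W/256)+\nu(W^{-1}/256)\}$.

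The Prékopa–Leindler inequality, applied to $\pi e^\varphi$ and $\pi1_{\mathcal K}$, gives $Ee^\varphi\,P(\mathcal K)\le1$. Markov's inequality completes the proof. □

**Lemma 3.** *Let $Q$ be a fixed $n'\times L$ matrix with orthonormal columns, where $n'-L\ge15n/16$. Let $P$ be a uniformly distributed projection of rank $q$, and put $\Lambda=\det(I-Q^\top PQ)$. Then $-\log\Lambda\le8(qL+x)/n$ with probability at least $1-e^{-x}$.*

*Proof.* The variable $\Lambda$ has Wilks' distribution. It is thus distributed as a product of $q$ independent variables $B_j\sim\mathrm{Beta}(u_j,L/2)$, with $u_j=(n'-L-j+1)/2\ge n/4$ (Anderson, 2003, Section 8.4).

Put $\theta=n/8$. The trigamma function $\psi_1$ is decreasing and $\psi_1(\theta)\le2/\theta$. Therefore

$$\log EB_j^{-\theta}=\int_0^{L/2}\!\!\int_0^\theta\psi_1(u_j-\theta+v+w)\,dv\,dw\le L .$$

Apply Markov's inequality to $\Lambda^{-\theta}$. □

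**Lemma 4.** *Under the assumptions of Theorem 1, put $K=12\cdot256^2M$. With probability at least $1-7p^{-2}-2e^{-n/32}$, every $F\subset S^c$ with $d|F|\le n/8$ satisfies*

$$\nu(G_U/K)+\nu(G_U^{-1}/K)+f(S)-f(U)\le K\lambda|F|,\qquad U=S\cup F. \tag{A.1}$$

*In particular, $K^{-1}I\preceq G_S\preceq KI$.*

*Proof.* With probability at least $1-2e^{-n/32}$, the singular values of $n^{-1/2}X_S\Sigma_{SS}^{-1/2}$ lie in $[1/2,3/2]$. This settles $F=\emptyset$. Condition on $(X_S,Z)$ in this event, and let the columns of $Q$ be an orthonormal basis for those of $X_S$.

Fix $F\ne\emptyset$ and put $q=d|F|$. By Assumptions 1 and 2,

$$X_F=X_S\Sigma_{SS}^{-1}\Sigma_{SF}+\Xi\,\Sigma_{F|S}^{1/2},$$

where $\Sigma_{F|S}$ is the conditional covariance and $\Xi$ is conditionally standard Gaussian. Hence $G_U=R^\top G^\circ R$, where $G^\circ$ is the Gram matrix of $(Q,\Xi/\sqrt n)$ and $R^\top R$ has eigenvalues in $[1/(4M),4M]$. Corresponding eigenvalues of $G_U$ and $G^\circ$ thus differ by a factor of at most $4M$.

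Put $W_0=\Xi^\top\Xi/n$ and $W_1=\Xi^\top(I-QQ^\top)\Xi/n$. Then $G^\circ\preceq2\operatorname{diag}(I,W_0)$, and

$$(G^\circ)^{-1}=B\operatorname{diag}(I,W_1^{-1})B^\top,\qquad B=\begin{pmatrix}I&-Q^\top\Xi/\sqrt n\\0&I\end{pmatrix}.$$

Also $B^\top B\preceq\operatorname{diag}(2I,I+2W_0)$, so $\nu(B^\top B/768)\le\nu(W_0/256)$. Horn's inequality now gives

$$\nu(G_U/K)+\nu(G_U^{-1}/K)\le2\nu(W_0/256)+\nu(W_1^{-1}/256).$$

By Lemma 2, this is at most $12x/n$ with probability at least $1-4e^{-x}$.

Next, $P_U-P_S$ is a uniformly distributed projection of rank $q$ in the orthogonal complement of the columns of $X_S$. Apply Lemma 3 in that complement, to an orthonormal basis for the columns of $(I-P_S)Z$. This gives $f(S)-f(U)\le8(qL+x)/n$ with probability at least $1-e^{-x}$.

Take $x=3|F|\log p$. The two bounds sum to at most $60\lambda|F|$. Summed over $F$, the failure probabilities are at most $\sum_{j\ge1}5p^{j}p^{-3j}\le7p^{-2}$. □

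**Lemma 5.** *Suppose the conclusion of Lemma 4 holds, and put $C_1=18K^3$. For a set $A$, write $F=A\setminus S$ and $T=S\setminus A$, and suppose $d|F|\le n/8$. Let*

$$e_T=\operatorname{df}\big(\Omega_S^{-1/2}\Gamma_T^{S\top}\Gamma_T^S\Omega_S^{-1/2}\big),\qquad e_\emptyset=0.$$

*Then:*

*(a) $f(A\setminus D)-f(A)\le Kg_A(D)+K\lambda|D|$ for all $D\subset A$;*

*(b) $g_A(F)\le C_1(e_T+\lambda|F|)$;*

*(c) $\sum_{k\in T}\{f(A)-f(A\cup\{k\})\}\ge e_T/C_1-\lambda|F|$.*

*Proof.* By Remark 1 we may take $\Omega_S=I$. Put $U=A\cup T=S\cup F$, $\omega=K\lambda|F|$ and $\Theta_D=\Gamma_D^A\Omega_A^{-1/2}$. The matrices $G_A$ and $\Omega_A$ are nonsingular by (A.1). The partitioned regression formula gives

$$f(A\setminus D)-f(A)=h(\Theta_D^\top G_{D|A\setminus D}\Theta_D),\qquad g_A(D)=h(\Theta_D^\top\Theta_D). \tag{A.2}$$

*Part (a).* We have $G_{D|A\setminus D}\preceq G_D$ and $\nu(G_D/K)\le\nu(G_{S\cup D}/K)\le K\lambda|D|$. Apply Lemma 1 to (A.2).

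*An inequality used in (b) and (c).* Write $\Gamma=\Gamma_T^S$, $N=\Gamma_T^U-\Gamma$ and $H=G_{T|A}$. Since $H^{-1}$ is a principal submatrix of $G_U^{-1}$, (A.1) gives

$$\nu(H^{-1}/K)\le\omega,\qquad\operatorname{tr}(I-\Omega_U)\le-\log\det\Omega_U\le\omega. \tag{A.3}$$

We have $\Omega_A=\Omega_U+\Delta$, where $\Delta=(\Gamma+N)^\top H(\Gamma+N)$. The matrix $N$ is the $T$-block of the coefficient in the regression of $R=(I-P_S)Z$ on $X_U$. Hence

$$N^\top HN=R^\top(P_U-P_A)R/n\preceq R^\top P_UR/n=I-\Omega_U.$$

Writing $\Gamma=(\Gamma+N)-N$, we obtain

$$\tfrac12\Gamma^\top H\Gamma\preceq\Delta+(I-\Omega_U). \tag{A.4}$$

*Part (b).* By (A.4), $I+\frac12\Gamma^\top H\Gamma\preceq\Omega_A+2(I-\Omega_U)$. Since $\Omega_A\succeq\Omega_U$ and $w(2-w)\le1$,

$$\log\det\{\Omega_A+2(I-\Omega_U)\}-f(A)\le\log\det(2I-\Omega_U)-\log\det\Omega_U\le2\omega.$$

Lemma 1 and (A.3) then give $f(A)\ge h\{\Gamma^\top\Gamma/(2K)\}-3\omega$.

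On the other hand, $f(A\setminus F)=h(\Gamma^\top G_{T|S\setminus T}\Gamma)\le h(K\Gamma^\top\Gamma)$. For $x\ge0$ we have $\log(1+Kx)-\log\{1+x/(2K)\}\le2K^2x/(1+x)$. Therefore

$$f(A\setminus F)-f(A)\le2K^2e_T+3\omega .$$

Finally, $G_{F|A\setminus F}^{-1}\preceq G_{F|S}^{-1}$, and the latter is a principal submatrix of $G_U^{-1}$. Lemma 1 and (A.2) give

$$g_A(F)\le K\{f(A\setminus F)-f(A)\}+\omega\le2K^3e_T+4K\omega,$$

which implies (b).

*Part (c).* For $k\in T$, put $Y_k=X_k^\top(I-P_A)Z/n$. Then $\Omega_A-\Omega_{A\cup\{k\}}=Y_k^\top G_{k|A}^{-1}Y_k$ and $G_{k|A}\preceq KI$. Since $-\log\det(I-Q)\ge\operatorname{tr}Q$, adding $k$ lowers $f$ by at least $\|Y_k\Omega_A^{-1/2}\|_F^2/K$.

The blocks $Y_k$ stack to $H(\Gamma+N)$. Thus the sum in (c) is at least $\operatorname{tr}(B^\top HB)/K$, where $B=H^{1/2}(\Gamma+N)\Omega_A^{-1/2}$ has operator norm at most 1.

Let $\Pi$ be the projection onto the eigenvectors of $H$ with eigenvalues below $1/(3K)$. By (A.3), its rank is at most $\omega$. As $H\succeq(I-\Pi)/(3K)$, the sum in (c) is at least $(\|B\|_F^2-\omega)/(3K^2)$.

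Now $\|B\|_F^2=\operatorname{tr}\{\Delta(\Omega_U+\Delta)^{-1}\}\ge\operatorname{df}(\Delta)$. By (A.4),

$$\frac{\Gamma^\top\Gamma}{6K}\preceq\Delta+(I-\Omega_U)+\frac{\Gamma^\top\Pi\Gamma}{6K}.$$

Subadditivity gives $e_T/(6K)\le\operatorname{df}(\Delta)+2\omega$. The sum in (c) is therefore at least $e_T/(18K^3)-\omega/K^2$, as required. □

### Appendix B. Proof of Theorem 1

Take $a=3C_1^2$, $b=4K(a+1)$ and $C_0=2C_1b$. Work on the event of Lemma 4, with the notation of Lemma 5.

*The size of the model.* We show by induction that $d|F|\le n/8$ throughout. Deletions preserve this. When Step 3 is reached, $a\lambda|F|\le g_A(F)$, so Lemma 5(b) gives

$$\lambda|F|\le e_T/(2C_1). \tag{B.1}$$

Since $e_T\le L$ and $\lambda\ge dL/n$, it follows that $d|F|\le n/36$. Adding one variable increases $d|F|$ by at most $d\le n/16$, which completes the induction.

*Part (a).* Let $\Psi(A)=f(A)+b\lambda|A|/2$. An addition lowers $\Psi$ by at least $b\lambda/2$. By Lemma 5(a), a deletion lowers it by at least $b\lambda/4$. By (A.1),

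$$\Psi(A)\ge f(U)+b\lambda|F|/2\ge f(S).$$

The number of moves is thus at most $4\{f(\emptyset)-f(S)\}/(b\lambda)\le4L\log\hat\rho/(b\lambda)\le n\log\hat\rho$.

*Part (b).* At the final set, Lemma 5(c) and (B.1) give

$$b\lambda|T|\ge e_T/(2C_1)\ge\hat\delta|T|/(2C_1).$$

If $\hat\delta>C_0\lambda$, this forces $T=\emptyset$. Then (B.1) gives $F=\emptyset$.

*Several summaries.* By (b), $S$ is among the outputs. By (A.1), no summary permits an addition at $S$. Any $A\ne S$ with $|A|\le s$ has $T\ne\emptyset$ and $|F|\le|T|$. For a summary with $\hat\delta>C_0\lambda$, Lemma 5(c) then yields an addition with gain at least $\hat\delta/C_1-\lambda>b\lambda$. Hence $S$ is the unique smallest output that is kept. □

### Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $C=8(C_0+25K)$. Since $\delta(\Gamma,V)\le\min(L/s,d)$, condition (3.3) implies $ds+L\le n/16$. Assumption 2 holds because $E$ is independent of $X$ and $(X_S,E)$ has full column rank almost surely.

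Put $N=\Gamma^S-\Gamma$ and $Q=EV_n^{-1/2}/\sqrt n$. For $k\in S$, the projection $P=P_S-P_{S\setminus\{k\}}$ has rank $d$ and is uniformly distributed, independently of $E$. On the event of Lemma 4, $G_{k|S\setminus\{k\}}\succeq I/K$, so

$$\|N_kV_n^{-1/2}\|_F^2\le K\operatorname{tr}(Q^\top PQ)\le-K\log\det(I-Q^\top PQ).$$

By Lemma 3 with $x=3\log p$, the right side is at most $24K\lambda$ for all $k\in S$, except with probability $p^{-2}$.

Now use $\Omega_S\preceq V_n$, the inequality $\frac12\Gamma_T^\top\Gamma_T\preceq\Gamma_T^{S\top}\Gamma_T^S+N_T^\top N_T$, and the subadditivity of $\operatorname{df}$. When $V_n\preceq4V$, these give

$$\hat\delta\ge\tfrac12\delta(\Gamma,V_n)-24K\lambda\ge\tfrac18\delta(\Gamma,V)-24K\lambda>C_0\lambda.$$

Theorem 1 completes the proof. □

*Proof of Theorem 3.* Let $w=\sum_kx_k\beta_k+u$ be the curve of one subject, and put $R_l=E\|w-\hat w_l\|^2$. Given $w$ and the earlier visits, $\hat w_l$ has mean $\Pi_{2^l}w$. Since $\phi_v^2\le2$, its total variance is at most $(\|w-\hat w_{l-1}\|^2+1)/\kappa$. Thus $R_{-1}\le M^2s+1$ and

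$$R_l\le M^2s2^{-2\alpha l}+1+(R_{l-1}+1)/\kappa.$$

Induction gives $R_l\le2M^2s2^{-2\alpha l}+3$.

Consequently $Z=X_S\Gamma+\mathcal E$, where $\Gamma_k$ contains the first $L$ coefficients of $\beta_k$. Given $X$, the rows $\mathcal E_i$ are independent and centered. Moreover $E\|\mathcal E_i\|^2\le R_m+2\le5M^2\eta$.

Put $\eta_0=15M^2\eta/\epsilon$, and define $C_2$ by $C_2\eta=3\{(K+1)\eta_0+M\eta\}$. Then $r_{C_2\eta}(S)\le L$, so (3.5) implies $s+L\le n/16$ for large $C_3$. Assumption 2 also holds. By Markov's inequality, $\|\mathcal E\|_F^2/n\le\eta_0$ except with probability $\epsilon/3$. On the event of Lemma 4, the matrix $N=\Gamma^S-\Gamma$ then satisfies

$$\operatorname{tr}\Omega_S\le\eta_0,\qquad\|N\|_F^2\le K\eta_0. \tag{C.1}$$

We also need a bound on each row of $N$. We have $N_k=\sum_ia_{ki}\mathcal E_i$, where $a_k=\tilde x_k/\|\tilde x_k\|^2$ and $\tilde x_k=(I-P_{S\setminus\{k\}})X_k$. The direction of $\tilde x_k$ is uniform on the sphere, and $\|\tilde x_k\|^2\ge n/K$ when $G_S\succeq I/K$. Hence $\max_{k,i}a_{ki}^2\le Cn^{-2}\log n$ on an event $\mathcal A$ that is determined by $X$ and has probability at least $1-n^{-1}-2e^{-n/32}$.

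Symmetrize conditionally on $X$, and apply the Khintchine–Kahane inequality with a moment of order $\log(2s)\vee2$. This gives

$$E\big(1_{\mathcal A}\max_k\|N_k\|^2\big)\le C\log(2s)\,\frac{\log n}{n^2}\sum_iE\|\mathcal E_i\|^2\le\frac{C'\eta\log^2n}{n}.$$

For large $C_3$, therefore, $\max_k\|N_k\|\le1/2$ except with probability $\epsilon/3$. On this event $\|\Gamma_k^S\|\ge1/2$ for all $k\in S$.

Fix a nonempty $T\subset S$. At most $2e_T$ singular values of $\Gamma_T^S\Omega_S^{-1/2}$ exceed 1. So $\Gamma_T^S$ is within squared Frobenius distance $\operatorname{tr}\Omega_S$ of a matrix of rank at most $2e_T$. By (C.1) and Assumption 4, the functions in $T$ are within total squared distance $C_2\eta$ of the corresponding subspace. Hence

$$e_T\ge r_{C_2\eta}(T)/2 .$$

If $r_{C_2\eta}(T)=0$, then $|T|\le C_2\eta$. Using $\operatorname{df}(Q)\ge\operatorname{tr}Q/(1+\operatorname{tr}Q)$ and $\|\Gamma_T^S\Omega_S^{-1/2}\|_F^2\ge|T|/(4\eta_0)$, we get

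$$e_T\ge|T|/(4\eta_0+C_2\eta).$$

In both cases, (3.5) with large $C_3$ gives $e_T>C_0\lambda|T|$. Theorem 1 applies, and $2e^{-n/32}\le\epsilon/3$ for large $C_3$. □

### Appendix D. Proof of Theorem 4

*Part (a).* Reveal the positions of the functions outside $T$ and subtract their effects. The set of remaining positions is uniform over $\binom{p-s+|T|}{|T|}\ge(p/s)^{|T|}$ possibilities.

Given the times, the remaining response vector of subject $i$ has second moment at most $V_i+MQ_{T,i}$. Given also $X$ and the assignment, these vectors are independent Gaussians with covariances $V_i$. By the maximum entropy property of the Gaussian law, the mutual information between the remaining assignment and the data is at most

$$\tfrac12\sum_iE\log\det(I+MV_i^{-1}Q_{T,i}).$$

By Fano's inequality, it is at least $\frac12|T|\log(p/s)-\log2$. This is at least $\frac14|T|\log(p/s)$, since $p\ge16s$.

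*Part (b).* Multiply the responses by $(Q_T+V)^{-1/2}$, so that all variables are independent standard Gaussians under $P_0$. For a fixed assignment, let $B$ be the cross-covariance between one subject's covariates and responses. Its nonzero blocks are $\Gamma_k(Q_T+V)^{-1/2}$.

By Mehler's formula, the likelihood ratio for this assignment has Hermite components of even degree only. For two assignments with matrices $B$ and $\tilde B$, the inner product of the components of degree $2j$ is the coefficient of $z^j$ in $\det(I-zB^\top\tilde B)^{-n}$.

Suppose the two assignments share $m$ positions. The moduli of the eigenvalues of $B^\top\tilde B$ sum to at most its nuclear norm, which is at most $m\ell_T$. For $j\le n$, the coefficient is therefore bounded in modulus by

$$\binom{n+j-1}{j}(m\ell_T)^j\le\frac{(2nm\ell_T)^j}{j!}.$$

Average over two independent assignments. The projection of $dP_1/dP_0$ onto polynomials of degree at most $2n$ then has squared norm at most $Ee^{2nm\ell_T}$.

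The variable $m$ is hypergeometric, with $|T|$ draws and success proportion $|T|/(p-s+|T|)\le s/p$. Its moment generating function is at most the binomial one, so

$$Ee^{2nm\ell_T}\le\exp(s^2e^{2n\ell_T}/p)\le e^{s/\sqrt p}.$$

Remove the constant component, which equals 1, and apply the Cauchy–Schwarz inequality. □

### Appendix E. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For $0\le x\le\rho$,

$$\log(1+Mx)\le M\{1+\log(1+\rho)\}\frac x{1+x}.$$

Apply Theorem 4(a) to a set $T$ attaining the minimum in (3.1), and use $\log(p/s)\ge\frac12\log p$. The upper bound is Theorem 2 with $L=J$. □

*Proof of Corollary 2(a).* Let $\zeta_{T,m}=(\zeta_{kl})_{k\in T,\,l\le m}$ and $t=|T|$. For uniform signs, $P\{\|\zeta_{T,m}\|_{\rm op}>C(\sqrt m+\sqrt t+x)\}\le2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $x^2=4t\log(es/t)$ and sum over $T$ and $m\le s$. Outside a set of probability at most $1/s$,

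$$\|\zeta_{T,m}\|_{\rm op}^2\le B_{t,m}:=C\{m+t\log(es/t)\}\quad\text{for all nonempty }T\text{ and all }m\le s.$$

Fix such an array. Assumption 4 holds and $\|\Pi_L\beta_k\|\ge1$. Also $L\asymp\min(J,s^{1/(2\alpha)})$ and $\eta\le2sL^{-2\alpha}\le2s/L$. We apply Theorem 3 with $\epsilon/2$ in place of $\epsilon$. Write $\eta'=C_2\eta$. We claim that $t/\{r_{\eta'}(T)\vee1\}\le Cs/L$ for all $T$.

This is clear if $t\le4\eta'$. Otherwise put $m=\lfloor\{t/(4\eta')\}^{1/(2\alpha)}\rfloor$, so that $1\le m\le s$ and $m\ge cL(t/s)^{1/(2\alpha)}$. Let $\mathcal H$ have dimension $r\le tm/(2B_{t,m})$. Restricting to the first $m$ coordinates and rescaling them gives

$$\sum_{k\in T}\operatorname{dist}(\beta_k,\mathcal H)^2\ge m^{-2\alpha-1}(tm-rB_{t,m})\ge tm^{-2\alpha}/2>\eta'.$$

Consequently

$$r_{\eta'}(T)\ge\frac{tm}{2B_{t,m}}\ge c\min\Big\{t,\ \frac{L(t/s)^{1/(2\alpha)}}{\log(es/t)}\Big\}\ge c'\,\frac{Lt}s ,$$

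where the last step uses $L\le s$ and $\alpha>1/2$. This proves the claim, and hence (3.5).

Finally, $n\ge s$ gives $\eta n^{-1}\log^2n\le2L^{-2\alpha}\log^2s$ for large $s$. This tends to zero because $J\ge\log^2s$ and $\alpha>1/2$. For $s\ge s_0$, Theorem 3 therefore applies, and $7p^{-2}\le\epsilon/2$. □

*Proof of Corollary 2(b).* Put $r=s^{1/(2\alpha)}$. Let $e_{ij}\sim N(0,1/2)$, and let $u_i$ have independent centered Gaussian cosine coefficients with variances

$$v_l=c_\alpha r^{-1}\min\{1,(r/l)^{\alpha+1/2}\}.$$

Since $\alpha>1/2$, a small $c_\alpha$ gives $\sum_lv_l\le1/4$. Thus Assumption 3 holds.

The quantity $\log\det(I+MV_i^{-1}Q_{S,i})$ is twice the mutual information between $N(0,MI)$ covariates and the responses at the given times. Observing the whole curve $\sum_kx_k\beta_k+u$ can only increase this information. Bounding it coordinate by coordinate gives

$$\log\det(I+MV_i^{-1}Q_{S,i})\le\sum_{l\le r}\log\{1+C(r/l)^{2\alpha+1}\}+C\sum_{l>r}(r/l)^{\alpha+1/2}\le C'r .$$

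The same quantity is at most $J\log(1+Cs)$, because $V_i\succeq I/2$ and the $\beta_k$ are uniformly bounded. Theorem 4(a) with $T=S$ completes the proof. □
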